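# The minimax rate of structured prediction under a margin condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor outputs $l$ labels at once, typically by maximizing a score that decomposes over a graph. We study its minimax excess Hamming risk when each label satisfies Massart's condition with margin $\gamma$ and the noise is arbitrarily correlated across labels. For linear potentials with $D$ parameters on a graph of treewidth $k$, we show that $m$ samples give the rate

$$l\cdot\min\Big\{1,\ \sqrt{\frac{Dk}{m}},\ \frac{D\sqrt k}{\gamma m},\ \frac{D}{\gamma^2m}\Big\}$$

up to logarithmic factors. We prove a matching lower bound for every connected graph that is chordal, is planar, or excludes a fixed minor. In particular, a constant margin removes the statistical cost of treewidth, although empirical risk minimization can still pay it. The last term holds for every class of predictors, with the DS-dimension in place of $D$. For recovering the Bayes predictor, the optimal graph-free rate is $D/(\gamma^3m)$. Both graph-free rates have one more power of $1/\gamma$ than in binary classification.

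## 1 Introduction

In sequence tagging, image segmentation and multi-label classification, an input is mapped to many dependent labels. The dependence is usually modeled by a factor graph, whose treewidth governs the cost of inference. We ask how the graph and the label noise govern the number of samples needed for learning.

Most existing theory gives upper bounds. Generalization bounds for factor-graph predictors appear in Collins (2004), Taskar et al. (2003) and Cortes et al. (2016). Nowak-Vila et al. (2019) and Cabannes et al. (2021) obtain fast rates under low noise, with regularity assumptions on the conditional distribution. Raman et al. (2023) characterize learnability for a fixed number of labels.

Bello, Ghoshal and Honorio (2019) studied the minimax risk. Using distributions in which every label has margin $\gamma$, they proved a lower bound of order $\min\{d/(\gamma m),\sqrt{d/m}\}$, where $d$ is a dimension attached to one pairwise factor. This is the form of the binary rate of Massart and Nédélec (2006), and they left tightness open. Applying the binary theory to each label gives an upper bound of order $lv/(\gamma m)$, where $v$ is the logarithm of the growth function. However, $v$ can be as large as the number of parameters times the treewidth.

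Without noise, this extra factor is known to be avoidable. Daniely and Shalev-Shwartz (2014) learn linear predictors by sample compression, at a cost independent of the output space. For general classes, the DS-dimension characterizes learnability (Brukhim et al., 2022) and determines the sample complexity (Pabbaraju, 2026). These results extend to agnostic learning under the zero-one loss on the entire output (Cohen et al., 2025; Li et al., 2026). They do not cover the margin condition above, under which the correct output may never be observed.

Our main result, Theorem 1, shows that compression nevertheless controls the risk under this condition, for every class. Theorem 2 applies it to factor graphs and gives matching lower bounds. The resulting rate has three regimes in $\gamma$, whereas the binary rate has two. Theorem 3 relates the risk of an arbitrary class to its DS-dimension.

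## 2 Preliminaries

Let $\mathcal X$ be the input space and $\mathcal Y=\{0,\dots,q-1\}^l$ the output space, with $q\ge2$. The sample size is $m$, and $\Lambda=\log(2lqm)$. The letters $c,C$ denote positive universal constants that may change between occurrences. We make the usual measurability assumptions.

**The Hamming loss.** We write $L_H(y,y')=\sum_j\mathbb 1[y_j\ne y'_j]$. The risk of $f:\mathcal X\to\mathcal Y$ under a distribution $P$ is $R_P(f)=\mathbb E\,L_H(f(x),y)$.

**Factor graphs and scoring functions.** In statements about factor graphs we take $q=2$. Let $G=(V,E)$ be a connected graph on $l\ge2$ vertices. A feature map on $G$ has the form

$$\psi(x,y)=\sum_{j\in V}\psi_j(x,y_j)+\sum_{ij\in E}\psi_{ij}(x,y_i,y_j)\in\mathbb R^D .$$

It defines the class $\mathcal F_\psi$ of predictors $f_w(x)=\arg\max_y\langle w,\psi(x,y)\rangle$, $w\in\mathbb R^D$. Ties go to the lexicographically first output.

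**Learning.** A learner receives $m$ i.i.d. examples from a distribution of the following kind.

**Definition 1 (Margin).** A random output $y$ has margin $\gamma\in(0,1]$ around $z\in\mathcal Y$ if

$$\mathbb P[y_j=z_j]-\mathbb P[y_j=b]\ge\gamma\qquad\text{for all } j \text{ and all } b\ne z_j .$$

For a class $\mathcal F$ of predictors, $\mathcal P_\gamma(\mathcal F)$ is the set of distributions for which there is $f^*\in\mathcal F$ such that $y$, given $x$, has margin $\gamma$ around $f^*(x)$.

The function $f^*$ is then the Bayes-Hamming predictor. For $q=2$, the inequality reads $\mathbb P[y_j=z_j]\ge(1+\gamma)/2$. Only the marginals of $y$ are constrained.

**Definition 2 (Compression size; Littlestone and Warmuth, 1986).** A message for a sample consists of a sequence of at most $d$ of its examples and $d$ bits. The class $\mathcal F$ has compression size $d\ge1$ if there is a map $\rho$ from messages to predictors with the following property. Every sample of at most $m$ examples labeled by a member of $\mathcal F$ has a message whose image under $\rho$ agrees with the whole sample. We fix one such message for each sample. The scheme is proper if $\rho$ takes values in $\mathcal F$.

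We say that $\mathcal F$ has *growth exponent* $v$ if it produces at most $e^v$ patterns on any $m$ inputs. By symmetrization, empirical risk minimization then has expected excess risk at most $Cl\sqrt{v/m}$ when $v\ge1$.

**Proposition 1.** *If $G$ has treewidth $k$, then $\mathcal F_\psi$ has a proper compression scheme of size $D$ and growth exponent $CDk\Lambda^2$.*

(Proofs omitted from the main text are in Appendix A.)

### 2.1 Minimax risk under a margin condition

We study the minimax excess risk and the minimax recovery error,

$$\mathfrak M_m(\mathcal F,\gamma)=\inf_{\hat f}\sup_{P\in\mathcal P_\gamma(\mathcal F)}\mathbb E\big[R_P(\hat f)-R_P(f^*)\big],\qquad
\mathfrak E_m(\mathcal F,\gamma)=\inf_{\hat f}\sup_{P\in\mathcal P_\gamma(\mathcal F)}\mathbb P\big[\hat f(x)\ne f^*(x)\big].$$

Here $x$ is a fresh input, and learners may be randomized and improper. We write $\mathfrak M_m(G,D,\gamma)$ and $\mathfrak E_m(G,D,\gamma)$ for the suprema of these quantities over all classes $\mathcal F_\psi$ on $G$ with $D$ parameters.

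## 3 Information-theoretic upper bound for structured prediction

**Theorem 1.** *Let $\mathcal F$ have compression size $d$ and growth exponent $v\ge d$. For every $\gamma\in(0,1]$ there is a learner such that, for all $P\in\mathcal P_\gamma(\mathcal F)$,*

$$\frac1l\,\mathbb E\big[R_P(\hat f)-R_P(f^*)\big]+\gamma\,\mathbb P\big[\hat f(x)\ne f^*(x)\big]\ \le\ C\Lambda^6\min\Big\{\frac d{\gamma^2m},\ \frac{\sqrt{dv}}{\gamma m}\Big\}.$$

*If the compression scheme is proper, then $\hat f\in\mathcal F$.*

The proof combines two facts. If the correct outputs lie in short lists, compression describes them in few bits, so a typical example carries little information about them. Conversely, the margin condition implies that an output about which its example carries little information already lies in a short list. Alternating the two facts shrinks the lists. Lists were combined with compression by Brukhim et al. (2022) and Cohen et al. (2025). The converse direction, Lemma 1, is the main new ingredient.

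**Definition 3 (Lists of a distribution).** Let $\nu$ be a distribution on $\mathcal Y$, with conditionals $\nu_j(\cdot\mid z_{<j})$ chosen arbitrarily on null prefixes. Fix a mode of each conditional. For an integer $s\ge0$, let $\mathcal L_s(\nu)$ be the set of $z$ for which $z_j$ differs from the mode of $\nu_j(\cdot\mid z_{<j})$ at fewer than $2^s$ positions $j$.

The lists are nested, and $\mathcal L_s(\nu)=\mathcal Y$ when $2^s>l$. An output is determined by its departures from the modes, so

$$|\mathcal L_s(\nu)|\le(lq)^{2^s-1}.\tag{1}$$

In particular $\mathcal L_0(\nu)$ is a singleton. For a random pair $(Z,Y)$, let $Y'$ be an independent copy of $Y$, and put

$$\Delta(Z,Y)=\sup_{|\varphi|\le1}\ \mathbb E\big[\varphi(Z,Y)-\varphi(Z,Y')\big].$$

**Lemma 1.** *Let $Z\sim\nu$, and suppose that $Y$, given $Z$, has margin $\gamma$ around $Z$. Let $\mathcal A\subseteq\mathcal Y$, let $W$ be a random output that equals $Z$ whenever $Z\in\mathcal A$, and put $J=I(W;Y)+1/m$, where $I$ is mutual information.*

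*(a) If $\gamma^22^s\ge2304\Lambda$, then*
$$\mathbb P[Z\notin\mathcal L_s(\nu)]\le\mathbb P[Z\notin\mathcal A]+\frac{512J}{\gamma^22^s}.$$

*(b) If $\gamma^22^s<2304\Lambda$, then*
$$\gamma2^{s/2}\,\mathbb P[Z\notin\mathcal L_s(\nu)]\le C\sqrt\Lambda\,\big(\Delta(Z,Y)+\mathbb P[Z\notin\mathcal A]+J\big).$$

*Proof.* Let $r=2^s$. We may assume $r\le l$. Define

$$\alpha_j(z)=1-\nu_j(z_j\mid z_{<j}),\qquad \xi_j(z,y)=\mathbb 1[y_j=z_j]-\nu_j(y_j\mid z_{<j}),$$

so that $|\xi_j|\le\alpha_j\le1$. Call $j$ *active* if $\sum_{i<j}\alpha_i(z)<r$. This depends only on $z_{<j}$. Let $A(z)$ and $T(z,y)$ be the sums of $\alpha_j$ and of $\xi_j$ over the active positions. Then $|T|\le A\le2r$. A departure from the mode has $\alpha_j\ge1/2$, so $A\ge r/2$ outside $\mathcal L_s(\nu)$.

The margin condition gives

$$\mathbb E[\xi_j(Z,Y)\mid Z]=\sum_b\nu_j(b\mid Z_{<j})\big(\mathbb P[Y_j=Z_j\mid Z]-\mathbb P[Y_j=b\mid Z]\big)\ge\gamma\alpha_j(Z),$$

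and hence

$$\mathbb E[T(Z,Y)\mid Z]\ge\gamma A(Z)\ge0.\tag{2}$$

In contrast, for a fixed $y$ and $z\sim\nu$, the $\xi_j$ are martingale differences. Thus $\mathbb E_\nu T=0$ and $\mathbb E_\nu\prod_{j\text{ active}}(1+\lambda\xi_j)=1$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get $\mathbb E_\nu e^{\lambda T}\le e^{2\lambda^2r}$ for $|\lambda|\le1/2$. Together with $|T|\le2r$, this yields, for all $y$ and $t\ge0$,

$$\nu\big(|T(\cdot,y)|>t\big)\le2e^{-t^2/(8r)},\qquad \mathbb E_\nu\, e^{T(\cdot,y)^2/(16r)}\le3.\tag{3}$$

We next show that large values of $T(Z,Y)$ require information. Let $B=12\sqrt{r\Lambda}$ and $u(z,y)=\frac{T^2}{32r}\mathbb 1[|T|>B]$. Then $0\le u\le l$, and (3) gives $\mathbb E_\nu[e^{u(\cdot,y)}-1]\le3e^{-4\Lambda}$.

Let $\mathcal T=\{z:\nu(z)\ge e^{-2\Lambda}\mathbb P[W=z]\}$, so that $\mathbb P[Z\notin\mathcal T]\le e^{-2\Lambda}$. Under the product of the laws of $W$ and $Y$, the exponential of $u(W,Y)\mathbb 1[W\in\mathcal T]$ has mean at most $1+3e^{-2\Lambda}$. The Donsker–Varadhan inequality therefore gives

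$$\mathbb E\big[u(Z,Y)\mathbb 1[Z\in\mathcal A]\big]\le\mathbb E\big[u(W,Y)\mathbb 1[W\in\mathcal T]\big]+le^{-2\Lambda}\le I(W;Y)+(3+l)e^{-2\Lambda}\le J.$$

From now on $T$ stands for $T(Z,Y)$. For every $B'\ge B$ we have shown that

$$\mathbb E\big[|T|\,\mathbb 1[|T|>B',\,Z\in\mathcal A]\big]\le32rJ/B'.\tag{4}$$

Let $\mathcal E$ be the event $Z\in\mathcal A\setminus\mathcal L_s(\nu)$. In case (a) we may take $B'=\gamma r/4$. Then (2) and (4) give

$$\frac{\gamma r}2\mathbb P[\mathcal E]\le\mathbb E[T\mathbb 1_{\mathcal E}]\le\frac{\gamma r}4\mathbb P[\mathcal E]+\frac{128J}\gamma,$$

which proves (a).

In case (b), let $\bar T$ be the statistic clipped to $[-B,B]$. By (3) and $\mathbb E_\nu T(\cdot,y)=0$, we have $|\mathbb E\bar T(Z,Y')|\le4re^{-18\Lambda}\le1/m$. Now (2) and (4) give

$$\frac{\gamma r}2\mathbb P[\mathcal E]\le\mathbb E\big[T\,\mathbb 1[Z\in\mathcal A]\big]\le B\,\Delta(Z,Y)+\frac1m+B\,\mathbb P[Z\notin\mathcal A]+\frac{32rJ}B.$$

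Divide by $\sqrt r/2$, and add $\gamma\sqrt r\,\mathbb P[Z\notin\mathcal A]\le48\sqrt\Lambda\,\mathbb P[Z\notin\mathcal A]$. ∎

We bound $\Delta$ by chaining mutual information, in the spirit of Asadi et al. (2018).

**Lemma 2.** *If $W_0$ is a constant and $W_1,\dots,W_S$ are random outputs, then*

$$\Delta(Z,Y)\le4\,\mathbb P[Z\ne W_S]+\sum_{s=1}^S\sqrt{8\,\mathbb P[W_s\ne W_{s-1}]\ I(W_{s-1},W_s;Y)}.$$

*Proof.* Telescope $\varphi(Z,\cdot)$ along $W_0,\dots,W_S,Z$. The term $\varphi(W_0,\cdot)$ contributes zero, and the last increment contributes at most $4\mathbb P[Z\ne W_S]$. The increment $\varphi(W_s,\cdot)-\varphi(W_{s-1},\cdot)$ takes values in $[-2,2]$ and vanishes when $W_s=W_{s-1}$. Given $(W_{s-1},W_s)$, Pinsker's inequality bounds its contribution by

$$\mathbb 1[W_s\ne W_{s-1}]\sqrt{8\,\mathrm{KL}(P_{Y\mid W_{s-1},W_s}\,\|\,P_Y)}.$$

Take expectations and apply Cauchy–Schwarz. ∎

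*Proof of Theorem 1.* The left side is at most $2$, so we may assume $m\ge Cd\Lambda$. If $\gamma^2m<1$, the first term of the minimum exceeds $1$, and empirical risk minimization makes the left side at most $C\sqrt{v/m}+\gamma\le C\sqrt{dv}/(\gamma m)$. So we also assume $\gamma^2m\ge1$.

**Choice of scales.** Let $s_1$ be the least $s$ with $\gamma^22^s\ge2304\Lambda$, and let $s_2$ be the least $s\ge1$ with $d2^s\ge v$. Put

$$S=\min(s_1,s_2),\qquad\lambda_s=\min(1,\gamma2^{s/2}),\qquad\iota=\frac{d\Lambda^2}m,\qquad\eta=\frac{2^{S/2}\iota}\gamma .$$

Then $1\le S\le C\Lambda$ and $2^{S/2}\le C\min(\sqrt\Lambda/\gamma,\sqrt{v/d})$. In particular $2^S\iota\le C\sqrt\Lambda\,\eta$. It suffices to bound the left side in the theorem by $C\Lambda^3\eta$.

Call nonempty lists $\mathcal L_0,\dots,\mathcal L_S$ *admissible* if they obey the size bound (1), except that we require $\mathcal L_S=\mathcal Y$ when $S=s_2$.

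**Reduction to a Bayesian list problem.** Fix $N=\lfloor m/3\rfloor$ inputs and consider the following game. Nature chooses a pattern $(Z_1,\dots,Z_N)$ of $\mathcal F$ on these inputs and, for each $i$, a law for $Y_i$ with margin $\gamma$ around $Z_i$. The $Y_i$ are drawn independently, and an index $i$ is drawn uniformly. The player sees $i$ and all noisy outputs except $Y_i$. The player returns admissible lists and pays

$$\sum_{s=0}^S\lambda_s\mathbb 1[Z_i\notin\mathcal L_s].$$

We claim that the value of this game is at most $C\Lambda^3\eta$. The player has finitely many deterministic strategies. By the minimax theorem, it is enough to prove the claim against each finitely supported prior on Nature's choices.

Fix such a prior, and relabel the inputs by a uniformly random permutation. Let $\Pi_a$ consist of this permutation and $Y_1,\dots,Y_a$. For $t>a$, let $\mathcal L_s^{t|a}$ be the list of Definition 3 for the law of $Z_t$ given $\Pi_a$, and put

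$$p_s(a)=\mathbb P\big[Z_t\notin\mathcal L_s^{t|a}\big].$$

By symmetry, $p_s(a)$ does not depend on $t>a$. The player can produce these lists by placing the hidden index last and ordering the others at random.

The margin condition is preserved by mixtures. So, given $\Pi_{t-1}$, the pair $(Z_t,Y_t)$ satisfies the hypothesis of Lemma 1.

**Information in one block.** We will use at most $C\Lambda$ blocks of the form $t=a+1,\dots,a+n$. Each block starts no later than the end of the previous one, so we can take $n\ge cm/\Lambda$.

Suppose that sets $\mathcal A_t$ of size at most $(lq)^{2^s}$ are determined by $\Pi_a$. Compress those examples $(x_t,Z_t)$ of the block for which $Z_t\in\mathcal A_t$, and let $W_t$ be the reconstructed output at $x_t$. We call $W_t$ the *scale-$s$ approximation* for these sets. It equals $Z_t$ whenever $Z_t\in\mathcal A_t$.

Given $\Pi_a$, the message takes at most $2^d(n(lq)^{2^s}+1)^d\le e^{Cd2^s\Lambda}$ values. The chain rule and data processing therefore give, for any two approximations $W,W'$ of scales at most $s$,

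$$\frac1n\sum_{t=a+1}^{a+n}I(W_t,W'_t;Y_t\mid\Pi_{t-1})\le C2^s\iota.\tag{5}$$

When $S=s_2$, we also count $W_t=Z_t$ as a scale-$S$ approximation, for the sets $\mathcal A_t=\mathcal Y$. Inequality (5) remains true, since the whole pattern has entropy at most $v\le d2^S$.

**Large scales.** Suppose $S=s_1<s_2$, and let $s\ge S$. Apply Lemma 1(a) conditionally on $\Pi_{t-1}$, with $\mathcal A_t=\mathcal L_{s+1}^{t|a}$ and its approximation. Averaging over the block and using (5), we obtain

$$\frac1n\sum_{t=a+1}^{a+n}p_s(t-1)\le p_{s+1}(a)+\frac{C\iota}{\gamma^2}.$$

Hence some $a'\in[a,a+n)$ satisfies $p_s(a')\le p_{s+1}(a)+C\iota/\gamma^2$.

Start at $a=0$ and at scale $S+\lfloor\log_2l\rfloor+1$, where the list is all of $\mathcal Y$. After $\lfloor\log_2l\rfloor+1$ blocks we reach a time $a_0$ with $p_S(a_0)\le C\Lambda\iota/\gamma^2\le C2^S\iota$. Put $\mathcal A_t^*=\mathcal L_S^{t|a_0}$.

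If instead $S=s_2$, put $a_0=0$ and $\mathcal A^*_t=\mathcal Y$. In both cases, for all $t>a_0$,

$$p^*:=\mathbb P[Z_t\notin\mathcal A_t^*]\le C2^S\iota\le C\sqrt\Lambda\,\eta.\tag{6}$$

**Small scales.** We treat the remaining scales together, through the potential

$$\Phi(a)=\sum_{s<S}\gamma2^{s/2}p_s(a).$$

Consider a block with $a\ge a_0$. Let $W_{0,t}$ be the element of $\mathcal L_0^{t|a}$. For $0<s<S$, let $W_{s,t}$ be the approximation for the sets $\mathcal L_s^{t|a}$, and let $W_{S,t}$ be the approximation for the sets $\mathcal A^*_t$. Then $\mathbb P[W_{s,t}\ne W_{s-1,t}]$ is at most $2p_{s-1}(a)$ for $s<S$, and at most $p_{S-1}(a)+p^*$ for $s=S$.

Compute $\Delta(Z_t,Y_t)$ conditionally on $\Pi_{t-1}$, and let $\bar\Delta$ be its average over $\Pi_{t-1}$ and over the block. Lemma 2, (5), (6) and Cauchy–Schwarz give

$$\bar\Delta\le C\sqrt\Lambda\,\eta+C\sum_{s<S}\sqrt{\gamma2^{s/2}p_s(a)}\ \sqrt{2^{s/2}\iota/\gamma}\ \le\ C\sqrt\Lambda\,\eta+C\sqrt{\Phi(a)\,\eta}.$$

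Now apply Lemma 1(b) conditionally on $\Pi_{t-1}$, with $\mathcal A=\mathcal A^*_t$ and $W=W_{S,t}$. Summing over $s<S$ gives

$$\frac1n\sum_{t=a+1}^{a+n}\Phi(t-1)\le C\Lambda^{3/2}\Big(\sqrt\Lambda\,\eta+\sqrt{\Phi(a)\,\eta}\Big)\le\frac12\Phi(a)+C\Lambda^3\eta.$$

Initially $\Phi(a_0)\le C\sqrt\Lambda$. After $\lceil\log_2m\rceil$ blocks we therefore reach a time $a_1$ with $\Phi(a_1)\le C\Lambda^3\eta$. The lists $\mathcal L_s^{N|a_1}$ for $s<S$, together with $\mathcal A^*_N$, prove the claim.

**Construction of finite classes.** Split the training set into three parts of size $N$. Given a query $x$, insert it at a uniformly random position among $N-1$ examples of the first part, and play an optimal mixed strategy for the resulting game. Use the same random seed for all $x$. This defines admissible lists $\mathcal L_s(x)$. By exchangeability, the miss probabilities $\varepsilon_s=\mathbb P_x[f^*(x)\notin\mathcal L_s(x)]$ satisfy

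$$\mathbb E\Big[\varepsilon_S+\sum_{s=0}^S\lambda_s\varepsilon_s\Big]\le C\Lambda^3\eta.\tag{7}$$

The extra term $\varepsilon_S$ is allowed because either $\lambda_S=1$ or $\varepsilon_S=0$.

Let $h_0(x)$ be the element of $\mathcal L_0(x)$, and put $\mathcal H_0=\{h_0\}$. For $1\le s\le S$ and $f\in\mathcal F$, take the inputs $x_i$ of the second part with $f(x_i)\in\mathcal L_s(x_i)$, label them by $f$, compress, and reconstruct. Let $\mathcal H_s$ be the set of predictors obtained as $f$ varies. Counting messages, or patterns when $s=s_2$, gives $\log|\mathcal H_s|\le Cd2^s\Lambda$.

Let $h^*_s\in\mathcal H_s$ be the predictor obtained from $f^*$, with $h^*_0=h_0$. On the second part, it differs from $f^*$ only where $\mathcal L_s$ misses. For $s\ge1$ it is reconstructed from $d$ bits and at most $d$ examples labeled by $f^*$. Apply a multiplicative Chernoff bound on the remaining inputs, with a union bound over the $2^d(m+1)^d$ choices of bits and indices. This gives

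$$\mathbb P[h_s^*(x)\ne f^*(x)]\le C\big(\mathbb E\,\varepsilon_s+d\Lambda/m\big).\tag{8}$$

**Selection of the predictor.** Let $\hat P$ be the empirical measure of the third part, and write $\ell_h=L_H(h(x),y)/l$. For a chain $\mathbf h=(h_0,\dots,h_S)\in\prod_s\mathcal H_s$, put

$$\mathrm{pen}(\mathbf h)=\sum_{s=1}^S\lambda_s\hat P[h_s\ne h_{s-1}].$$

Let $\hat{\mathbf h}$ minimize $\hat P\ell_{h_S}+2\,\mathrm{pen}(\mathbf h)$, and output $\hat f=\hat h_S$. This predictor belongs to $\mathcal F$ if the scheme is proper.

By Bernstein's inequality and a union bound, with probability at least $1-1/m$, the following hold for all $s\ge1$, $h\in\mathcal H_s$ and $h'\in\mathcal H_{s-1}$:

$$P[h\ne h']\le2\hat P[h\ne h']+\frac{Cd2^s\Lambda}m,\qquad
\big|(P-\hat P)(\ell_h-\ell_{h'})\big|\le\lambda_s\hat P[h\ne h']+\frac{Cd2^s\Lambda}{\lambda_sm}.$$

The remainder terms sum over $s$ to at most $C\eta$. Thus every chain satisfies $|(P-\hat P)(\ell_{h_S}-\ell_{h_0})|\le\mathrm{pen}(\mathbf h)+C\eta$. Comparing $\hat{\mathbf h}$ with $\mathbf h^*=(h_s^*)_s$ gives

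$$P(\ell_{\hat f}-\ell_{f^*})+\mathrm{pen}(\hat{\mathbf h})\le P[h^*_S\ne f^*]+3\,\mathrm{pen}(\mathbf h^*)+C\eta.$$

Both terms on the left are nonnegative. By (7), (8) and $\lambda_s\le\sqrt2\lambda_{s-1}$, the right side has expectation at most $C\Lambda^3\eta$. Finally, $\lambda_s\ge\gamma$ implies

$$\gamma P[\hat f\ne f^*]\le\gamma\varepsilon_0+2\,\mathrm{pen}(\hat{\mathbf h})+C\eta.$$

The exceptional event contributes at most $2/m\le2\eta$. ∎

## 4 Information-theoretic lower bound for factor graphs

Define

$$\mathsf M(\kappa)=\min\Big\{1,\sqrt{\frac{D\kappa}m},\frac{D\sqrt\kappa}{\gamma m},\frac D{\gamma^2m}\Big\},\qquad
\mathsf E(\kappa)=\min\Big\{1,\frac{D\sqrt\kappa}{\gamma^2m},\frac D{\gamma^3m}\Big\}.$$

**Theorem 2.** *Let $G$ be connected with treewidth $k$. Let $g$ be the largest integer such that $K_g$ or the $g\times g$ grid is a minor of $G$. For all $D\ge4$, $m\ge1$ and $\gamma\in(0,1]$,*

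$$c\,l\,\mathsf M(g)\le\mathfrak M_m(G,D,\gamma)\le C\Lambda^7\,l\,\mathsf M(k),\qquad
\frac c\Lambda\,\mathsf E(g)\le\mathfrak E_m(G,D,\gamma)\le C\Lambda^7\,\mathsf E(k).$$

*The upper bounds are attained by proper learners.*

We have $g\ge k$ for chordal graphs, which include trees, higher-order chains and complete graphs. We have $g\ge ck$ for planar graphs (Robertson et al., 1994), and $g\ge c_Hk$ for graphs that exclude a fixed minor $H$ (Demaine and Hajiaghayi, 2008). For all these graphs, and $m\ge Dk$, the minimax excess risk is as follows up to logarithmic factors.

| Margin | $\gamma\le m^{-1/2}$ | $m^{-1/2}\le\gamma\le k^{-1/2}$ | $\gamma\ge k^{-1/2}$ |
|---|---|---|---|
| Excess risk | $l\sqrt{Dk/m}$ | $lD\sqrt k/(\gamma m)$ | $lD/(\gamma^2m)$ |

For the lower bounds, part of the graph performs a computation and the rest repeats its result. A *literal* of $z\in\{0,1\}^r$ is one of the functions $z_i$ or $1-z_i$.

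**Lemma 3.** *There is a universal $c_0>0$ such that, for $0\le r\le c_0g$, there are a set $O\subseteq V$ with $|O|\ge l/2$ and an encoding of the pairs $(z,b)\in\{0,1\}^r\times\{0,1\}$ as outputs $y\in\{0,1\}^l$ with the following properties.*

1. *For $j\in O$, $y_j=b$. Every other $y_j$ is a product of two literals of $z$.*
2. *Some sum of unary and pairwise factors on $G$ vanishes on the encodings and is at least $1$ elsewhere.*
3. *On the encodings, each of the monomials $z_i$, $z_iz_{i'}$, $b$ and $z_1b$ equals a factor on $G$.*

*Proof of Theorem 2.* The upper bounds follow from Proposition 1, Theorem 1 and the bound $Cl\sqrt{v/m}$ for empirical risk minimization.

For the lower bounds, we write scores as linear combinations of the monomials in Lemma 3. We then subtract a large multiple of the penalty in property 2. Only finitely many inputs and targets are used, so one multiple makes all their maximizers encodings.

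One parameter, equal to $1$ for every target, carries the penalty and all fixed terms. We split the other parameters among $D'=\lfloor(D-1)/3\rfloor$ groups of inputs, three to a group. Each group has probability $p\le1/D'$, and the remaining probability goes to a noiseless input with zero features. The targets in different groups are drawn independently. We describe one group, and write $\bar u$ for the integer with binary digits $u$.

**Construction of the noise.** We identify the labels $0,1$ with the signs $-1,+1$. Let $\beta=6\gamma$, and assume $\beta\le1$ whenever $r\ge1$. Suppose that random signs $U_0,\dots,U_r$ satisfy

$$(2b-1)\,\mathbb EU_0\ge\gamma,\qquad(2z_i-1)\,\mathbb EU_i\in\big[\tfrac34\beta,\tfrac54\beta\big]\quad(1\le i\le r).\tag{9}$$

Report $U_0$ at every vertex of $O$. At a vertex that is a product of literals of $z_i$ and $z_{i'}$, report one of three signs, each with probability $1/3$. The first two are $U_i$ and $U_{i'}$, negated if the corresponding literal is. The third is an independent sign of mean $-\beta$.

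The mean of this report is at least $\beta/6$ if both literals equal $1$, and at most $-\beta/6$ otherwise. So the output has margin $\gamma$ around the encoding of $(z,b)$. It is a fixed randomized function of $U$, and we may give $U$ itself to the learner.

**Lower bound on the excess risk.** Suppose $\gamma\le1/6$ and $\kappa:=\lfloor c_0g\rfloor-1\ge1$. The target is $\omega\in\{0,1\}^\kappa$, and the input is a uniform index $i\in\{1,\dots,\kappa\}$. Write $z=(e,u)\in\{0,1\}\times\{0,1\}^\kappa$, and use the score

$$-(\bar u-\bar\omega)^2-(e-u_i)^2-(b-e)^2 .$$

It is linear in $(1,\bar\omega,\bar\omega^2)$. Its unique maximizer is $u=\omega$, $e=b=\omega_i$.

Let the signs be independent, with $\mathbb EU_j=\beta(2z_j-1)$ for $j\ge1$ and $\mathbb EU_0=\alpha(2b-1)$. Changing one bit of $\omega$ changes the law of one example by at most $Cp(\gamma^2+\alpha^2/\kappa)$ in squared Hellinger distance. For a small constant $c_1$, choose

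$$p=\min\Big\{\frac1{D'},\frac{c_1}{\gamma^2m}\Big\},\qquad\alpha=\min\Big\{1,\sqrt{\frac{c_1\kappa}{pm}}\Big\}\ge\gamma.$$

The laws of two neighboring samples are then within total variation $1/2$. By Assouad's argument, at each input of a group and each vertex of $O$, the learner errs with probability at least $1/4$ under a uniform target. Each such error costs $\alpha$, and the other vertices contribute a nonnegative excess. Therefore

$$\mathfrak M_m(G,D,\gamma)\ge\tfrac18\,l\,\alpha\,p\,D'\ge c\,l\,\mathsf M(\kappa)\ge c\,l\,\mathsf M(g).$$

If $\gamma>1/6$ or $c_0g<2$, take $r=0$, $\kappa=1$ and the score $(2\omega-1)b$. The same calculation gives $c\,l\,\mathsf M(1)$, and in these cases $\mathsf M(1)\ge c\,\mathsf M(g)$. This last construction is available for every $\gamma$ and $G$. It also shows that

$$\mathfrak E_m(G,D,\gamma)\ge pD'/4\ge c\min\{1,D/(\gamma^2m)\}.\tag{10}$$

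**Construction for the recovery error.** Let $\kappa=\lfloor c_2\min(g,\gamma^{-2})\rfloor$, with $c_2$ small enough that $2\kappa\le c_0g$ and $8\beta\sqrt\kappa\le1$. If $\kappa<64$, then (10) suffices. Otherwise put $n=\lceil\sqrt\kappa\rceil$ and $\delta=1/n\le1/8$.

We will hide a sign $\sigma$ that is the correct label on $O$ for most inputs. On a rare set of inputs the correct label is $-\sigma$, with a larger margin, so that the two signals cancel.

The target is $(\omega,\sigma)\in\{0,1\}^\kappa\times\{\pm1\}$. The input $x=(a,a_0)$ is uniform on $\{0,\dots,n-1\}^{\kappa+1}$. Put

$$e_\omega(x)=\mathbb 1\big[\langle a,\omega\rangle+a_0\equiv0\pmod n\big].$$

These variables have mean $\delta$. They are pairwise independent, because the difference of two distinct values of $\omega$ has an entry $\pm1$.

Write $z=(e,u,t)$, where $u$ has $\kappa$ bits and $t$ has $\lceil\log_2(\kappa+1)\rceil$ bits. Use the score

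$$\frac e2-(\bar u-\bar\omega e)^2-\big(\langle a,u\rangle+a_0e-n\bar t\,\big)^2+\sigma(2b-1)(1-2e).\tag{11}$$

It is linear in $(1,\bar\omega,\bar\omega^2,\sigma)$. The last term has maximum $1$ for either value of $e$. If $e=0$, the other terms have maximum $0$, attained only at $u=0$, $t=0$. If $e=1$, they sum to $1/2$ when $u=\omega$ and $n\bar t=\langle a,\omega\rangle+a_0$, and to at most $-1/2$ otherwise. The maximizer is therefore unique and satisfies

$$e=e_\omega(x),\qquad u=e\,\omega,\qquad2b-1=\sigma(1-2e),\qquad t=0\text{ if }e=0.$$

For the noise on $u$ we use a majority channel, as in the private mean estimators of Duchi et al. (2018). For $\zeta\in\{\pm1\}^\kappa$, let $\phi_\omega(\zeta)=\theta_\omega\,\mathrm{sign}\langle\omega,\zeta\rangle$, with $\mathrm{sign}\,0=0$. Choose $\theta_\omega\ge0$ so that $\mathbb E[\zeta_i\phi_\omega(\zeta)]=4\beta\omega_i$ for uniform $\zeta$. By Khintchine's inequality, we can take $\theta_\omega\le4\beta\sqrt{2\kappa}$.

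Given $x$, draw $(\zeta,U_0)$ with the following density relative to the uniform distribution:

$$1+\big(e_\omega(x)-\delta\big)\big(\phi_\omega(\zeta)-\sigma\beta nU_0\big).\tag{12}$$

This is a density, since the last factor has mean zero and absolute value at most $8\beta\sqrt\kappa\le1$. The mean of $U_0$ is $\sigma\beta$ when $e=0$, and $-\sigma\beta(n-1)$ when $e=1$.

The sign attached to $u_i$ is $\zeta_i$ with probability $1/2$, and otherwise an independent sign of mean $-2\beta$. Its mean is $-\beta+2\beta(e-\delta)\omega_i$. The signs attached to $e$ and to the bits of $t$ are independent, with mean $\pm\beta$ according to the bit. Since $\delta\le1/8$, condition (9) holds.

**Applying the second moment method.** Fix the targets of all other groups, and give the learner $\zeta$ as well. Let

$$p=\min\Big\{\frac1{D'},\ \frac{c_3n}{\gamma^2m\log\kappa}\Big\}.$$

First modify the model so that, in the present group, the signs attached to $e$ and $t$ always have mean $-\beta$. This affects only examples with $e=1$. The KL divergence between the original and modified samples is at most $Cmp\delta\beta^2\log\kappa\le Cc_3$.

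Next let $P_0$ be the modified model with (12) replaced by $1$. It depends on neither $\omega$ nor $\sigma$. For fixed $\sigma$, let $L_\omega$ be the likelihood ratio of one modified example relative to $P_0$. Pairwise independence gives

$$\mathbb E_0[L_\omega L_{\omega'}]=1\quad(\omega\ne\omega'),\qquad\mathbb E_0[L_\omega^2]\le1+64p\delta\beta^2\kappa.$$

So, for uniform $\omega$, the $\chi^2$-divergence of the modified sample from $P_0^m$ is at most $2^{-\kappa}\exp(64mp\delta\beta^2\kappa)$. This is at most $2^{-\kappa/2}$ when $c_3$ is small.

It follows that, for small $c_3$, the original samples under $\sigma=+1$ and $\sigma=-1$ are within total variation $1/2$. On a fresh input from the group, the prediction at a vertex of $O$ thus differs from a uniform $\sigma$ with probability at least $1/4$. The correct label differs from $\sigma$ with probability $\delta\le1/8$. Summing over the groups,

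$$\mathfrak E_m(G,D,\gamma)\ge pD'/8\ge c\,\mathsf E(g)/\Lambda.\qquad∎$$

Minimizing the empirical Hamming loss does not attain these rates.

**Proposition 2.** *For all large $l$ there are a class $\mathcal F_\psi$ on $K_l$ with $D=4$, a distribution in $\mathcal P_{1/3}(\mathcal F_\psi)$ and a sample size $m=\Theta(l)$ such that, with probability at least $1/2$, every empirical risk minimizer has excess risk at least $cl$. On the same problem, the proper learner of Theorem 1 has expected excess risk $O(\log^6l)$.*

## 5 Relation of the minimax risk to the DS-dimension

The $\{0,1\}^2$-dimension of Bello et al. (2019) cannot give an upper bound by itself. On a single edge, a class with outputs in $\{00,11\}$ has dimension zero, yet it can encode any binary class. We use the following dimension instead.

**Definition 4 (DS-dimension; Daniely and Shalev-Shwartz, 2014).** A nonempty set $Q\subseteq\mathcal Y^n$ is a pseudo-cube if, for each element of $Q$ and each $i\le n$, another element of $Q$ differs from it exactly in entry $i$. The DS-dimension of $\mathcal F$ is the largest $n$ such that the patterns of $\mathcal F$ on some $n$ inputs contain a pseudo-cube.

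**Theorem 3.** *Every class $\mathcal F$ of finite DS-dimension $d_0\ge2$ satisfies*

$$\frac18\min\Big\{1,\frac{d_0-1}{\gamma m}\Big\}\le\mathfrak E_m(\mathcal F,\gamma)\le\frac{C\Lambda^7d_0}{\gamma^3m},\qquad
\gamma\,\mathfrak E_m(\mathcal F,\gamma)\le\mathfrak M_m(\mathcal F,\gamma)\le\frac{C\Lambda^7\,l\,d_0}{\gamma^2m}.$$

Thus, for every class and any constant margin, recovering the entire Bayes output with error $\epsilon$ takes $d_0/\epsilon$ samples, up to logarithmic factors. This is the same number as without noise.

## 6 Discussion

We determined the minimax rate of linear structured prediction under a margin condition, up to logarithmic factors, on chordal graphs and on graphs that exclude a fixed minor. Treewidth affects the rate only when $\gamma<k^{-1/2}$. Above this threshold, the labels that make the predictor complex also reveal enough information to offset that complexity. The graph-free upper bound uses only compression, so it also covers linear scores with factors of any order.

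Some gaps remain. On an arbitrary connected graph, Theorem 2 is tight up to logarithms when $\gamma$ is constant or $g\ge\gamma^{-2}$. Otherwise its two sides involve $g$ and $k$, which in general are only polynomially related (Chekuri and Chuzhoy, 2016). For an individual class, Theorem 3 does not determine the exact power of $\gamma$ or the factor $l$ in the excess risk. Finally, our learner knows $\gamma$ and is not computationally efficient, and we have not optimized the powers of $\Lambda$.

## Appendix A: Detailed Proofs

### A.1 Proof of Proposition 1

The compression scheme is a variant of that of Daniely and Shalev-Shwartz (2014). For an example $(x,z)$, consider the polyhedron

$$K(x,z)=\big\{w:\ \langle w,\psi(x,z)-\psi(x,z')\rangle\ge\mathbb 1[z'\text{ precedes }z]\ \text{ for all }z'\big\}.$$

Every $w\in K(x,z)$ has $f_w(x)=z$. If $f_w$ labels a finite sample, then a positive multiple of $w$ lies in all the corresponding polyhedra.

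Let $w_0$ be the minimum-norm point of their intersection. By the KKT conditions and Carathéodory's theorem for cones, $w_0$ is a nonnegative combination of at most $D$ active constraint normals. It is therefore also the minimum-norm point for the at most $D$ examples that supply these constraints. These examples form the message, and $\rho$ returns $f_{w_0}$.

For the growth exponent, we count regions level by level, as Bartlett et al. (1998) do for neural networks. Every subgraph of $G$ has a set of at most $k+1$ vertices whose removal leaves components of at most half its size. Applying this recursively gives $h\le\log_2l+1$ levels of pieces. Each level has at most $l$ pieces, and each piece has at most $(k+1)h$ outside neighbors.

For each of the $m$ inputs, each piece and each labeling of its outside neighbors, consider the lexicographically first optimal labeling of the piece. Restrict $w$ to a set on which these optimal labelings are fixed at all deeper levels. At the current level, each optimum is then one of at most $2^{k+1}$ fixed candidates, one for each labeling of the separator.

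All choices at this level are determined by the signs of at most $M=ml\,2^{(k+1)(h+2)}$ linear functions of $w$. These functions have at most $(2M+1)^D$ sign patterns. The total number of patterns is thus at most $(2M+1)^{Dh}\le e^{CDk\Lambda^2}$. ∎

### A.2 Proof of Lemma 3

For $r=0$, take $O=V$ and penalize disagreement along every edge.

For $r\ge1$, extend the branch sets of the minor to a partition of $V$ into connected sets. A large multiple of $(y_i-y_j)^2$ on the edges inside a connected set forces it to act as one variable. It therefore suffices to place factors on a minor of $G$.

If the minor is $K_g$, let the $r\le g/2$ smallest branch sets carry $z_1,\dots,z_r$. Let $O$ be the union of the others. The three properties follow directly.

For the grid, we use a pairwise version of the crossover gadget of Lichtenstein (1982). On bits, the polynomial

$$\pi(a,a',t)=aa'-2at-2a't+3t$$

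is nonnegative and vanishes exactly when $t=aa'$. Consider the penalty

$$\begin{aligned}&\pi(A,B,t_1)+\pi(B,1-A',t_2)+\pi(1-A',1-B',t_3)+\pi(1-B',A,t_4)\\&\qquad+(t_1+t_2-o)^2+(t_3+t_4+o-1)^2 .\end{aligned}$$

Its graph is planar, with outer cycle $A,B,A',B'$, one vertex $t_i$ inside each edge of that cycle, and $o$ at the center.

The penalty vanishes exactly when the $t_i$ equal the four indicated products, exactly one of them equals $1$, and $o=t_1+t_2$. The cases $t_1=1,\dots,t_4=1$ force, respectively,

$$(A,B,A',B')=(1,1,1,1),\quad(0,1,0,1),\quad(0,0,0,0),\quad(1,0,1,0).$$

So each value of $(A,B)$ has a unique zero-penalty extension. In it, $A'=A$, $B'=o=B$, and every variable is a product of two literals of $(A,B)$.

The gadget is a fixed planar graph. It is therefore a minor of a square grid tile of constant size, with the branch sets of $A,B,A',B'$ containing the midpoints of the left, top, right and bottom sides.

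Split the $g\times g$ grid into its left and right halves. Let $O$ be the half whose branch sets contain more vertices of $G$. If $c_0$ is small, the other half contains an $r\times r$ array of tiles adjacent to $O$. Tie the facing terminals of neighboring tiles by equality penalties, and add $(A-B)^2$ in the diagonal tiles. Force all unused vertices to $0=z_1(1-z_1)$.

Row $i$ and column $i$ now carry the same free bit $z_i$. The edge $AB$ of tile $(i,i')$ supplies $z_iz_{i'}$, and the edge from the end of row $1$ to $O$ supplies $z_1b$. ∎

### A.3 Proof of Proposition 2

Use the score (11) with $n=2$, $\kappa=\lfloor l/50\rfloor$ and a single group of probability $1$. Place the bits of $z$ on at most $l/25$ vertices, and let $O$ contain the rest.

Let $f^*$ have parameters $(1,0,1,1)$ in place of $(1,\bar\omega,\bar\omega^2,\sigma)$. It outputs $z=0$ and $b=1$ on every input. The noise flips all labels of $O$ together with probability $1/3$, so the margin is $1/3$. Take $m=\lfloor\kappa/2\rfloor$.

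With probability tending to $1$, the sampled vectors $a$ are linearly independent modulo $2$, and between $m/4$ and $m/2$ examples are flipped. On this event, some $\omega$ has $e_\omega=1$ exactly on the flipped examples. With $\sigma=1$, its total empirical loss is at most $lm/50$. The total empirical loss of $f^*$ is at least $6lm/25$. By the triangle inequality, every empirical risk minimizer $f$ satisfies

$$\sum_{i=1}^mL_H\big(f(x_i),f^*(x_i)\big)\ge lm/5.$$

By Chernoff's bound, a fixed $f$ with $\mathbb E\,L_H(f(x),f^*(x))\le\epsilon l$ satisfies this inequality with probability at most $(15\epsilon)^{m/5}$. Counting sign patterns on the $2^{\kappa+1}$ inputs, the class has at most $(2^{\kappa+2}4^l+1)^4\le\exp(Cl)$ members. For a small constant $\epsilon$, a union bound excludes all such $f$ with probability tending to $1$. Every minimizer then has excess risk at least $\epsilon l/3$.

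The last assertion is Theorem 1 with $d=4$. ∎

### A.4 Proof of Theorem 3

Theorem 2 of Pabbaraju (2026) states that a class of DS-dimension $d_0$ compresses realizable samples of size $m$ to size $O(d_0\log m)$. Both upper bounds follow from this and Theorem 1. Each wrong label costs at least $\gamma$ in excess risk, so $\mathfrak M_m\ge\gamma\,\mathfrak E_m$.

For the remaining bound, draw the target uniformly from a pseudo-cube on inputs $x_1,\dots,x_{d_0}$. Give each of $x_2,\dots,x_{d_0}$ probability

$$p=\min\Big\{\frac1{d_0-1},\frac1{2\gamma m}\Big\},$$

and give the rest to $x_1$. With probability $\gamma$ an example is clean, meaning that $y=f^*(x)$. Otherwise $y$ is uniform on $\mathcal Y$. This distribution has margin $\gamma$.

Fix $i\ge2$. With probability at least $1-\gamma pm\ge1/2$, the sample has no clean example at $x_i$. On this event, reveal which examples are clean, and reveal the target on all other inputs. The value $f^*(x_i)$ is still uniform on at least two outputs. The learner thus errs at $x_i$ with probability at least $1/4$, and $\mathfrak E_m\ge(d_0-1)p/4$. ∎
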